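# LEAP: What Bounded Gradients Are Worth for Sample and Communication Complexities in Decentralized Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decentralized non-convex learning algorithms, including GT-STORM, are analyzed under a bound $G$ on the stochastic gradients. The standard lower bounds use functions with large gradients, so they do not show how much this assumption can help. In this paper, we determine its effect up to constants in the exponent. Let $T=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ the initial gap. For every $G$ above a constant multiple of $\epsilon$, we show that the assumption multiplies both the optimal sample complexity and the optimal communication complexity by
$$\exp\Big(-\Theta\Big(\frac{\epsilon}{G}\sqrt{\log T}\Big)\Big).$$
In particular, for $G=\Theta(\epsilon)$ the usual optimal rates can be beaten by a factor $2^{\Theta(\sqrt{\log T})}$ and by no more. The upper bound is attained by a new algorithm, level-wise extrapolation at a price (LEAP). The lower bound holds for all randomized algorithms. To our knowledge, both bounds are new even for one node with exact gradients.

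## 1 Introduction

Training a model on data held by many devices is now a standard task in machine learning. In the decentralized approach, each device samples its own data and talks only to its neighbors. The main costs are the number of gradient samples and the number of communication rounds.

The GT-STORM algorithm of Zhang, Liu, Zhu and Bentley [1] reduces both costs by merging gradient tracking with recursive momentum. On $m$ nodes, its stated guarantees are $\tilde O(m^{1/2}\epsilon^{-3})$ samples and $\tilde O(m^{-1/2}\epsilon^{-3})$ rounds. The analysis assumes that the stochastic gradients have second moment at most $G^2$.

This assumption makes it difficult to say how far such guarantees can be improved. First, the usual hard instance is a chain of $n$ links whose gradient norm reaches order $\epsilon\sqrt n$. The bound $G$ limits it to $O(G^2/\epsilon^2)$ links, however large $L\Delta$ is. Second, the assumption gives an algorithm real power. The algorithm can guess where a long run of steps would end and jump there, and a small error in the guess causes only a small error in the objective. This leads to the following question: *How many samples and communication rounds can be saved when gradients are bounded?*

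We answer this question. Write
$$T=\frac{L\Delta}{\epsilon^2},\qquad \Lambda=\frac{\epsilon}{G}\sqrt{\log_2T}.$$
Our contributions are as follows.

- We give an algorithm, LEAP, that improves on the usual optimal sample and communication complexities simultaneously, by a factor $e^{\Omega(\Lambda)}$.
- We prove that no randomized algorithm improves on either by more than a factor $e^{O(\Lambda)}$. The hard function is a smooth chain with $Te^{-O(\Lambda)}$ links and gradient norm at most $G$. For $G=\Theta(\epsilon)$, this raises the lower bound given by the usual chain from a constant to $T\,2^{-O(\sqrt{\log T})}$.
- As a consequence, finding a Goldstein stationary point of radius $\delta$ at a small constant accuracy takes $\delta^{-1}2^{-\Theta(\sqrt{\log(1/\delta)})}$ queries. This determines the dependence on $\delta$ asked for in [8].

Section 2 gives the model and reviews earlier work. Section 3 presents the algorithm, the theorems and the key lemmas. Section 4 concludes. Complete proofs are in the appendix.

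## 2 Preliminaries and Related Work

### 2.1 Network Consensus Optimization

The $m$ nodes of a connected undirected graph start at the origin and jointly minimize
$$f(\mathbf x)=\frac1m\sum_{i=1}^m f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\zeta\sim\mathcal D_i}f_i(\mathbf x;\zeta),\qquad \mathbf x\in\mathbb R^p.$$
As in [1], outputs $\mathbf x_1,\dots,\mathbf x_m$ with mean $\bar{\mathbf x}$ form an *$\epsilon^2$-stationary point* if
$$\|\nabla f(\bar{\mathbf x})\|^2+\frac1m\sum_{i=1}^m\|\mathbf x_i-\bar{\mathbf x}\|^2\le\epsilon^2. \tag{1}$$
An algorithm *succeeds* on an instance if (1) holds with probability at least $2/3$.

**Definition 1 (Sample Complexity).** An incremental first-order oracle (IFO) call at node $i$ returns $f_i(\mathbf x;\zeta)$ and $\nabla f_i(\mathbf x;\zeta)$. The sample $\zeta$ is either fresh and independent, or one that the node drew earlier. It is observed only through these answers. The sample complexity $S$ is the maximum total number of calls.

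**Definition 2 (Communication Complexity).** In one round, every node exchanges messages with its neighbors. The communication complexity $R$ is the maximum number of rounds.

Our algorithm sends one $p$-dimensional vector per message. Our lower bounds allow unlimited messages, memory, computation and shared randomness.

Let $D$ be the diameter of the graph. Let $D_*$ be the largest distance between two sets that each contain at least $m/4$ nodes. These have the same order on paths, rings, grids of fixed dimension and complete graphs.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Vector inequalities and positive parts are coordinatewise. The vector $y_{>t}$ is $y$ with its first $t$ coordinates set to zero.

### 2.2 Related Work

**1) Centralized First-Order Methods:** Without a gradient bound, $\Theta(T)$ exact gradients are necessary and sufficient [2]. Under average smoothness and variance $\sigma^2$, variance reduction [4, 5] gives an $\epsilon^{-3}$ rate, and the $O(T\sigma/\epsilon)$ bound of SPIDER [4] is optimal [3]. These lower bounds use the chain discussed in Section 1.

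A similar restriction appears for $(\delta,\epsilon)$-Goldstein stationarity, where $\epsilon/\delta$ plays the role of $L$. The stochastic lower bound of Cutkosky, Mehta and Orabona [6] requires $G^2=\Omega(\epsilon\Delta/\delta)$. So does Kornowski's recent bound for zero-respecting algorithms with exact gradients [7]. At constant $G/\epsilon$, Kornowski and Shamir [8] proved an $\Omega(\log(1/\delta))$ bound for randomized algorithms and asked for a polynomial one.

**2) Decentralized Optimization Algorithms:** GT-HSGD [9] removes the factor $m^{1/2}$ from the sample bound of GT-STORM for small $\epsilon$. Communication lower bounds of order $DT$ are proved in [10, 11], without a gradient bound. Patel et al. [12] account for a heterogeneity bound $\zeta$, but their chain has only $O(\zeta^2/\epsilon^2)$ links.

**3) Techniques:** We use zero-chains, random rotations, radial compression and Bernoulli masking from [2, 3]. We assign alternate links to distant nodes as in [10, 11]. Our smoothing is a variant of the Lasry–Lions double envelope [13]. Repeating a successful displacement is the pattern move of Hooke and Jeeves [14]. Summing the parallelogram law over scales is familiar from the Euclidean distortion of trees [15]. The new ingredients are the acceptance rule of LEAP and the function $\Phi$ in Section 3.3.

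## 3 A Level-Wise Extrapolation Algorithm and Its Optimality

### 3.1 The LEAP Algorithm

LEAP accelerates a given descent routine. Suppose that $\mathrm{Step}(\mathbf x)$ either halts the whole algorithm with an output, or returns a displacement $d$ with
$$\|d\|\le\ell,\qquad f(\mathbf x+d)\le f(\mathbf x)-h. \tag{2}$$
For us, Step will be a block of SPIDER iterations, with averages computed on a spanning tree.

A call at level $l$ stands for $2^l$ steps. It performs the first half and then tries to skip the second half by repeating the same displacement. The skip is accepted if the objective falls enough. A rejected skip shows that the two halves point in different directions, which shortens their sum and makes later tests easier to pass.

Fix a depth $k\ge1$, and put $\kappa=G\ell/h$ and $\mu=1/(8\kappa\sqrt k)$. For a displacement $d$ obtained with $N$ actual steps, define the target
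$$\Psi_l(d,N)=\frac12-\frac{l}{4k}+\frac14\Big\|\frac{d}{2^l\ell}\Big\|^2+\frac{(1+\mu)^l}{4}\Big(\frac N{2^l}\Big)^2.$$
The last term charges for actual steps, at a price that rises with the level.

---

**Algorithm 1:** Level-wise Extrapolation At a Price (LEAP).

**Initialization:** Set $\mathbf x=0$.

**Main Loop:** Until Step halts, compute $(d,N)=\mathrm{Leap}(k,\mathbf x)$ and set $\mathbf x\leftarrow\mathbf x+d$.

**Procedure** $\mathrm{Leap}(l,\mathbf x)$:

1. If $l=0$, return $(\mathrm{Step}(\mathbf x),1)$.
2. Compute $(d_1,N_1)=\mathrm{Leap}(l-1,\mathbf x)$.
3. Estimate $f(\mathbf x)-f(\mathbf x+2d_1)$ to accuracy $2^lh/(8k)$. If the estimate is at least $2^lh\,[\Psi_l(2d_1,N_1)+1/(8k)]$, return $(2d_1,N_1)$.
4. Otherwise compute $(d_2,N_2)=\mathrm{Leap}(l-1,\mathbf x+d_1)$ and return $(d_1+d_2,N_1+N_2)$.

---

### 3.2 Main Theoretical Results

We work under the conditions used for GT-STORM.

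**Assumption 1.** The stochastic gradients are unbiased, and for all $i,\mathbf x,\mathbf y$:

- (a) *Initial gap:* $f(0)-\inf f\le\Delta$.
- (b) *Average smoothness:* $\mathbb E\|\nabla f_i(\mathbf x;\zeta)-\nabla f_i(\mathbf y;\zeta)\|^2\le L^2\|\mathbf x-\mathbf y\|^2$.
- (c) *Bounded variance:* $\mathbb E\|\nabla f_i(\mathbf x;\zeta)-\nabla f_i(\mathbf x)\|^2\le\sigma^2$.
- (d) *Bounded gradient:* $\mathbb E\|\nabla f_i(\mathbf x;\zeta)\|^2\le G^2$.

We may take $0\le\sigma\le G$. In both theorems we assume, for a sufficiently large absolute constant $C$, that
$$G\ge C\epsilon,\qquad T\ge C(1+\sigma/\epsilon). \tag{3}$$

**Theorem 1 (Lower Bound).** *Fix any connected network. Suppose that a randomized algorithm with $S$ IFO calls and $R$ rounds succeeds on every instance of Assumption 1 in some dimension $p\ge CT^4\log(mT(S+1))$. Then*
$$S\ge c\Big(1+\frac\sigma\epsilon\Big)Te^{-C\Lambda},\qquad\text{and, if } m\ge2,\qquad R\ge cD_*Te^{-C\Lambda}.$$

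**Theorem 2 (Upper Bound).** *On every connected network and in every dimension, there is an algorithm that succeeds on every instance of Assumption 1 with*
$$S\le C\Big(m+\frac\sigma\epsilon\Big)Te^{-c\Lambda},\qquad R\le CDTe^{-c\Lambda}.$$
*It is LEAP when $\Lambda$ exceeds an absolute constant, and SPIDER otherwise.*

**Corollary 3.** *Under (3), if $m=O(1+\sigma/\epsilon)$ and $D=O(D_*)$, the optimal dimension-free complexities are*
$$S=\Theta\big((1+\sigma/\epsilon)T\big)\,e^{-\Theta(\Lambda)},\qquad R=\Theta(DT)\,e^{-\Theta(\Lambda)},$$
*and one algorithm attains both.*

This is immediate from the two theorems, and it locates the limit of the guarantees in [1]. If $\epsilon\to0$ with all other parameters fixed and $\sigma>0$, then $\Lambda\to0$. The limit is then $\Theta(L\Delta\sigma\epsilon^{-3})$ samples and $\Theta(DL\Delta\epsilon^{-2})$ rounds. At the other end, $G=\Theta(\epsilon)$, the saving exceeds every power of $\log T$ but is smaller than every positive power of $T$.

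A point is *$(\delta,\epsilon)$-Goldstein stationary* if some convex combination of Clarke subgradients within distance $\delta$ of it has norm at most $\epsilon$.

**Corollary 4.** *Fix a sufficiently small $\epsilon>0$. Consider $1$-Lipschitz functions with initial gap at most $1$, with exact values and gradients. As $\delta\to0$, the dimension-free randomized complexity of finding a $(\delta,\epsilon)$-Goldstein stationary point is $\delta^{-1}\exp(-\Theta(\sqrt{\log(1/\delta)}))$.*

### 3.3 Proofs of the Theoretical Results

We state the lemmas here and prove them in the appendix. Theorem 2 rests on the following amplification of (2).

**Lemma 1 (Amplified Descent).** *Let $f$ be $G$-Lipschitz and $\kappa\ge1$. Suppose that (2) holds and the estimates have the prescribed accuracy. If $\mathrm{Leap}(k,\mathbf x)$ returns $(d,N)$, then*
$$f(\mathbf x)-f(\mathbf x+d)\ge\tfrac12\,e^{\sqrt k/(32\kappa)}\,Nh.$$

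For Theorem 1, fix integers $n,J\ge1$ and reals $g,K\ge1$ with
$$2^{J+1}n+1\le2^K,\qquad J\ge\sqrt K/g. \tag{4}$$
Here $n$ is the chain length and $g$ is, up to a constant, the permitted ratio $G/\epsilon$. For $y\in\mathbb R^n$ and $0\le j\le J+1$, define
$$\rho_t(y)=\sqrt{1+\|y_{>t}\|^2},\qquad E_j=\frac{2^{J+1-j}}{g^2},\qquad M_j(y)=\min_{t\in\{0,\dots,n\}}\{E_jt+\rho_t(y)\}.$$
Our basic function, which the algorithm will have to ascend, is
$$\Phi=\min_{0\le a\le J}\Phi_a,\qquad \Phi_a=M_0+\dots+M_{a-1}+4M_{a+1}.$$
It is a finite minimum of smooth functions. We write $\partial\Phi(y)$ for the convex hull of the gradients of those that attain the minimum at $y$.

The definition has the following motivation. Each $M_j$ is $1$-Lipschitz, and its gradient involves only the nonzero coordinates of $y$. Ties across $K$ dyadic scales can reduce its slope to about $1/\sqrt K$. Adding $J$ such functions raises this to $J/\sqrt K$, but it also raises the Lipschitz constant. The geometric prices and the minimum over $a$ cut off the sum before many terms fall on one scale. This gives property (i) below, which will let us cap the slope without creating flat points.

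**Lemma 2 (Structure of $\Phi$).** *Let $y\ge0$ and $v\in\partial\Phi(y)$.*

- *(i) For every $y'\ge0$, $\;\Phi(y')\le\Phi(y)+\langle v,y'-y\rangle+14\|y'-y\|$.*
- *(ii) For each $s$, $v_s=\theta_sy_s$ with $\theta_s\ge0$ and $\theta_s\|y_{>s-1}\|\le8$. Moreover, $v_s=0$ if $y_s>2^K$.*
- *(iii) If $\|v\|<1/(96g)$, there is $t\in\{0,\dots,n\}$ such that $\|y_{>t}\|\le1/(8g)$, and either $t=0$ or $y_t\ge\sqrt2/g$.*

Next, we make the function smooth and reduce its Lipschitz constant to an absolute one.

**Lemma 3 (Smoothing).** *There is an $80$-Lipschitz function $B:\mathbb R^n\to\mathbb R$, even in each coordinate, with $2(J+5)$-Lipschitz gradient and $\sup B-\inf B\le2^{J+2}n/g^2$. For every $w\ge0$:*

- *(i) $\nabla B(w)\ge0$, and $\partial_sB(w)=0$ if $w_s>2^K+80$.*
- *(ii) If $\|\nabla B(w)\|<1/(100g)$, there is $t$ such that $\|w_{>t}\|\le1/(8g)$, and either $t=0$ or $w_t\ge1.4/g$.*

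Thus $B$ can be nearly flat only where $w$ has a sharp last coordinate $t$. At such points we add a small push on coordinate $t+1$. Fix smooth functions $\chi,\bar\chi,\psi$ as follows:

- $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[2.4,\infty)$;
- $\bar\chi=1$ on $(-\infty,1/4]$ and $\bar\chi=0$ on $[1/2,\infty)$;
- $\psi(u)=u$ on $[-2,2]$ and $\psi'=0$ outside $[-3,3]$.

With the convention $\chi(x_0)=1$, define for $\xi\in\mathbb R^{\{0,\dots,n-1\}}$
$$\begin{aligned}
V(x)&=-g^2B\big((x-\mathbf 1)_+/g\big)+\sqrt{1+\|(-x-\mathbf 1)_+\|^2},\\
\pi_t(x)&=\chi(x_t)\,\bar\chi\Big(\sum_{s>t}(x_s-1)_+^2\Big)\,\psi(x_{t+1}),\\
F_\xi(x)&=V(x)-\eta\sum_{t=0}^{n-1}\xi_t\pi_t(x).
\end{aligned}$$
The values, gradient norms and gradient Lipschitz constants of the *links* $\pi_t$ are bounded by an absolute constant $C_0\ge1$. Their closed supports are pairwise disjoint, since on the support of $\pi_t$ we have $x_s<2$ for $s>t$, and $x_t\ge2$ if $t\ge1$. We set $\eta=1/(400C_0)$ and write $F$ for $F_\xi$ with all $\xi_t=1$.

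**Lemma 4 (A Chain with Bounded Gradient).** *We have $\|\nabla V\|\le81g$, the gradient $\nabla V$ is $CJ$-Lipschitz, and $F(0)-\inf F\le2^{J+3}n$. Moreover:*

- *(i) $\|\nabla F(x)\|\ge\eta$ whenever $x_n<2$.*
- *(ii) $\langle\nabla F(x),x\rangle\ge-\frac r2\|\nabla F(x)\|$ for all $x$, where $r=2\sqrt n\,(1+g(2^K+80))$.*

Finally, we hide the chain in $\mathbb R^p$. Let $U=(u_1,\dots,u_n)$ be a uniformly random orthonormal frame. Let $\varpi(\mathbf x)=\omega(\|\mathbf x\|)\mathbf x/\|\mathbf x\|$, with $\varpi(0)=0$. Here $\omega(s)=s$ on $[0,2r]$, and $\omega'$ falls linearly to zero on $[2r,4r]$ and then stays zero. Thus $\varpi$ is $1$-Lipschitz, $\|\varpi\|\le3r$, and its Jacobian is $(C/r)$-Lipschitz.

Let $\vartheta$ be the radial function that vanishes on the ball of radius $r$, whose radial slope rises linearly to $83g$ at radius $2r$ and then stays constant. Set
$$\hat F_\xi(\mathbf x)=F_\xi(U^\top\varpi(\mathbf x))+\vartheta(\mathbf x),$$
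and define $\hat F$ from $F$ in the same way.

**Lemma 5 (Slow Discovery).** *Let $p\ge n+18r^2\ln(40n(mS+1))$, and let the sample functions be $\hat F_\xi$. In each of the following cases, every algorithm with $S$ calls and $R$ rounds has $\|\nabla\hat F(\bar{\mathbf x})\|\ge\eta/2$ with probability at least $0.7$.*

- *(i) In every sample, the $\xi_t$ are independent, equal to $1/q$ with probability $q$ and to $0$ otherwise, and $S\le n/(4q)$.*
- *(ii) The sets $\mathcal A_0,\mathcal A_1$ realize $D_*\ge1$. Node $i$ has $\xi_t=m/|\mathcal A_{t\bmod2}|$ if $i\in\mathcal A_{t\bmod2}$ and $\xi_t=0$ otherwise, and $R<(n-1)D_*$.*

In both cases the global objective is $\hat F$. The product of its smoothness constant and initial gap is $O(J2^Jn)$. Taking $J=\lceil\sqrt K/g\rceil$ and rescaling gives Theorem 1.

## 4 Conclusion

We showed that the bounded-gradient assumption used for GT-STORM is worth a factor $\exp(\Theta(\epsilon\sqrt{\log T}/G))$ in both samples and communication rounds. LEAP achieves this factor, and a new chain construction shows that no randomized algorithm does better.

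The constants in the two exponents are far apart, and we make no claim of a practical speedup. The lower bound requires $G/\epsilon$ to exceed an absolute constant and the dimension to be polynomially large. LEAP also stores $O(\log T)$ vectors. We do not know whether the same saving is possible with the single auxiliary vector of GT-STORM.

## Appendix A. Proof of Main Results

### A.1 Proof for Lemma 1

A level-$l$ call clearly returns $\|d\|\le2^l\ell$. We prove by induction that it also satisfies
$$f(\mathbf x)-f(\mathbf x+d)\ge2^lh\,\Psi_l(d,N). \tag{5}$$
For $l=0$ this follows from $\Psi_0\le1$. For an accepted skip it follows from the test.

Suppose that the skip is rejected. For $i=1,2$, put $v_i=d_i/(2^{l-1}\ell)$ and $\nu_i=N_i/2^{l-1}$. Define
$$b=\|v_1-v_2\|,\qquad u=\tfrac18(1+\mu)^{l-1}(\nu_1^2+\nu_2^2),\qquad \alpha=\tfrac12-\tfrac{l-1}{4k}.$$
Let $X$ and $X'$ be the decreases of $f$ from $\mathbf x$ to $\mathbf x+d_1+d_2$ and to $\mathbf x+2d_1$, each divided by $2^lh$. Induction, the Lipschitz property and the rejection give, respectively,
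$$X\ge\alpha+\tfrac18(\|v_1\|^2+\|v_2\|^2)+u,\qquad X'\ge X-\tfrac{\kappa b}2,\qquad X'<\alpha+\tfrac14\|v_1\|^2+\tfrac{1+\mu}2u.$$
Since $\|v_1\|^2-\|v_2\|^2\le2b$, these imply $\frac{1-\mu}2u<\frac{\kappa b}2+\frac b4$. As $\mu\le1/8$ and $\kappa\ge1$, we get $u\le2\kappa b$.

By convexity, the last term of $\Psi_l(d_1+d_2,N_1+N_2)$ is at most $(1+\mu)u$. The parallelogram law now gives
$$X-\Psi_l(d_1+d_2,N_1+N_2)\ge\frac1{4k}+\frac{b^2}{16}-2\mu\kappa b\ge\frac1{4k}-16\mu^2\kappa^2=0.$$
This proves (5).

At level $k$, the arithmetic–geometric mean inequality gives $\Psi_k(d,N)\ge\frac12(1+\mu)^{k/2}N/2^k$. Finally, $(1+\mu)^{k/2}\ge e^{\mu k/4}=e^{\sqrt k/(32\kappa)}$. ∎

### A.2 Proof for Lemma 2

All quantities are evaluated at $y$ unless stated otherwise. For $0\le j\le J$, let $r_j=2M_{j+1}-M_j$. Let $t_j$ denote any minimizer in $M_j$. Substituting $t_j$ into $M_{j+1}$, and $t_{j+1}$ into $M_j$, shows that
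$$1\le\rho_{t_{j+1}}\le r_j\le\rho_{t_j}. \tag{6}$$
Comparison with $t=n$ gives $\rho_{t_j}\le E_0n+1\le2^K$. Direct expansion gives
$$\Phi_{j+1}-\Phi_j=2r_{j+1}-r_j\qquad(0\le j<J). \tag{7}$$

Call $a$ *optimal* if $\Phi_a=\Phi$. For such $a$ and $j<a$, summing (7) yields
$$0\le\Phi_j-\Phi_a=r_j-(r_{j+1}+\dots+r_{a-1})-2r_a. \tag{8}$$
So $r_j\ge r_{j+1}+\dots+r_a$, and hence $r_j\ge2^{i-j-1}r_i$ for $j<i\le a$. Consequently,
$$\sum_{j<b}\frac1{r_j}\le\frac3{r_{b-1}}\qquad(1\le b\le a). \tag{9}$$
The set $\partial\Phi(y)$ is the convex hull of the vectors
$$v=\sum_{j<a}\nabla\rho_{t_j}+4\nabla\rho_{t_{a+1}},\qquad \nabla\rho_t=y_{>t}/\rho_t, \tag{10}$$
with $a$ optimal. It suffices to prove (i) and (ii) for these vectors.

**(i)** Let $\delta=\|y'-y\|>0$. Let $b$ be the least index in $\{0,\dots,a\}$ with $r_b\le\delta$, or $b=a$ if there is none. By (8), $\Phi_b(y)\le\Phi(y)+\delta$. Concavity of the square root gives
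$$\rho_t(y')\le\rho_t+\langle\nabla\rho_t,y'-y\rangle+\frac{\delta^2}{2\rho_t}. \tag{11}$$
Apply this to the terms $j<b$. Since $r_j>\delta$ for these terms, (6) and (9) bound their total error by $3\delta/2$. The function $4M_{b+1}$ is $4$-Lipschitz. Therefore
$$\Phi(y')\le\Phi_b(y')\le\Phi(y)+\sum_{j<b}\langle\nabla\rho_{t_j},y'-y\rangle+6.5\,\delta.$$

It remains to bound from below the contribution of the other terms of (10) to $\langle v,y'-y\rangle$. The last term and the term $j=b$, if present, contribute at least $-5\delta$. For $b<j<a$, nonnegativity of $y$ and $y'$ gives
$$\langle\nabla\rho_{t_j},y'-y\rangle\ge-\rho_{t_j}\ge-r_{j-1}.$$
If there are such terms, then by (8) they sum to at least $-2r_b\ge-2\delta$. The total error is at most $13.5\,\delta$.

**(ii)** In (10), $\theta_s$ is the sum of $1/\rho_t$ over the terms with $t<s$, counted with multiplicity. Each such term has $\rho_t\ge\delta:=\|y_{>s-1}\|$, and we may assume $\delta>0$.

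Let $b<a$ be the largest index with $t_b<s$, if there is one. Its term is at most $1/\delta$. If $b\ge1$, then $r_{b-1}\ge\delta$, so the earlier terms sum to at most $3/\delta$ by (6) and (9). The last term of (10) contributes at most $4/\delta$. Thus $\theta_s\delta\le8$.

If $y_s>2^K$, no minimizer has $t<s$, so $v_s=0$.

**(iii)** If $t\ge1$ minimizes some $M_j$, then $\rho_{t-1}-\rho_t\ge E_j\ge g^{-2}$. Hence $y_t^2=\rho_{t-1}^2-\rho_t^2\ge2g^{-2}$. So it suffices to assume that every minimizer has $\|y_{>t}\|>1/(8g)$ and to prove $\|v\|\ge1/(96g)$.

Write $v$ as a convex combination of vectors (10), so that $v=\sum_t\lambda_ty_{>t}/\rho_t$ with $\lambda_t\ge0$. Say that $t$ has *scale* $l$ if $2^l\le\rho_t<2^{l+1}$. Only scales $0\le l\le K$ occur. Let $W_l$ be the total weight at scale $l$, and let $v^{(l)}$ be the corresponding part of $v$.

If $t$ is the largest index of positive weight at scale $l$, then $v^{(l)}\ge W_l\,y_{>t}/2^{l+1}$. Since all $v^{(l)}$ are nonnegative,
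$$\|v\|^2\ge\sum_l\|v^{(l)}\|^2\ge\Big(\frac{W_0}{16g}\Big)^2+\sum_{1\le l\le K}\Big(\frac{W_l}3\Big)^2. \tag{12}$$

Suppose first that vectors with $a=J$ make up at least half of the convex combination. Then $\sum_lW_l\ge2+J/2$. So either $W_0\ge2$ or $\sum_{l\ge1}W_l\ge J/2$. By (12), Cauchy–Schwarz and (4), we get $\|v\|\ge1/(8g)$.

Otherwise, vectors with $a<J$ make up at least half. Let $a_0<J$ be the least optimal index. By (7), each optimal $a<J$ has $r_{a+1}\ge r_a/2$. We claim that each vector (10) with $a<J$ has a term with $\rho_t\in[r_{a_0}/4,r_{a_0}]$.

- If $a\ne a_0+1$, then $\Phi_a$ contains $M_{a_0+1}$. By (6), its minimizers have $\rho_t\in[r_{a_0+1},r_{a_0}]\subset[r_{a_0}/2,r_{a_0}]$.
- If $a=a_0+1$, then $\Phi_a$ contains $M_{a_0+2}$. Its minimizers have $\rho_t\in[r_{a_0+2},r_{a_0+1}]\subset[r_{a_0}/4,r_{a_0}]$.

This interval meets at most three scales. So some $W_l\ge1/6$, and (12) gives $\|v\|\ge1/(96g)$. ∎

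### A.3 Proof for Lemma 3

**Construction.** Put $Q=J+5$. Let $H$ be the convex Huber function
$$H(d)=\begin{cases}Q\|d\|^2/2,&\|d\|\le80/Q,\\ 80\|d\|-80^2/(2Q),&\|d\|>80/Q.\end{cases}$$
Define
$$A(z)=\max_y\{\Phi(y)-H(y-z)\},\qquad B(w)=\min_z\{A(z)+Q\|w-z\|^2\}.$$
We have $4\le\Phi\le4M_1\le4+2^{J+2}n/g^2$, and the same outer bounds hold for $A$ and $B$. All three functions are even in each coordinate.

The function $A$ is $80$-Lipschitz, and $A+\frac Q2\|\cdot\|^2$ is convex. By the standard properties of the Moreau envelope of a weakly convex function, the minimizer $z$ in $B(w)$ is unique, $\nabla B$ is $2Q$-Lipschitz, and $\nabla B(w)=2Q(w-z)\in\partial A(z)$.

Let $Y$ be the compact set of maximizers in $A(z)$, and write $v(y)=\nabla H(y-z)$. Danskin's formula and first-order optimality give
$$\nabla B(w)\in\operatorname{conv}\{v(y):y\in Y\},\qquad v(y)\in\partial\Phi(y)\quad(y\in Y). \tag{13}$$
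In particular, $\|\nabla B\|\le80$.

Now let $w\ge0$. Evenness and uniqueness imply $z\ge0$. Let $Z=\{s:z_s=0\}$, and let $P$ set the coordinates in $Z$ to zero.

For $s\notin Z$, every $y\in Y$ has $y_s\ge z_s$. Otherwise, replacing $y_s$ by $\max(|y_s|,z_s)$ would lower $H(y-z)$ without lowering $\Phi$. Changing signs in $Z$ preserves $Y$. So, with $Y_+=\{y\in Y:y\ge0\}$,
$$P\nabla B(w)\in\operatorname{conv}\{Pv(y):y\in Y_+\}. \tag{14}$$

**(i)** For $s\in Z$, we have $\partial_sB(w)=2Qw_s\ge0$. For $s\notin Z$, nonnegativity follows from (14) and $y_s\ge z_s$. If $w_s>2^K+80$, then $y_s\ge z_s>2^K$ for all $y\in Y_+$. Lemma 2(ii) then gives $\partial_sB(w)=0$.

**(ii)** We first show that $\|v(y)-Pv(y)\|\le8$ for $y\in Y_+$. We have $v(y)=\theta(y-z)$ for a scalar $\theta>0$. If $y$ vanishes on $Z$, the claim is trivial. Otherwise, let $s$ be the first index in $Z$ with $y_s>0$. Then $\theta=\theta_s$ in Lemma 2(ii), so
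$$\|v(y)-Pv(y)\|\le\theta_s\|y_{>s-1}\|\le8.$$

Let $y^*\in Y_+$ be farthest from $z$, at distance $\delta$. Suppose that $\delta>80/Q$, and put $e=(y^*-z)/\delta$. For $y\in Y_+$, Lemma 2(i) gives
$$H(y^*-z)-H(y-z)=\Phi(y^*)-\Phi(y)\le\delta\langle v(y),e\rangle-\langle v(y),y-z\rangle+28\delta.$$
Convexity gives $\langle v(y),y-z\rangle\ge H(y-z)$, and we have $H(y^*-z)\ge40\delta$. Hence $\langle v(y),e\rangle\ge12$ and $\langle Pv(y),e\rangle\ge4$. By (14), $\|\nabla B(w)\|\ge4$, contrary to the hypothesis.

So $v(y)=Q(y-z)$ for all $y\in Y$. Applying (11) to the at most $J+4$ terms of an active piece, counted with multiplicity, gives for $y,y'\in Y$
$$Q\|y-y'\|^2=\langle v(y)-v(y'),y-y'\rangle\le(J+4)\|y-y'\|^2.$$
Thus $Y$ is a single point $y\ge0$. By (13), $\nabla B(w)\in\partial\Phi(y)$ and $y=w+\nabla B(w)/(2Q)$.

Apply Lemma 2(iii) at $y$. Since $0\le w\le y$ and $\|y-w\|<1/(1200g)$, the same index $t$ works for $w$. ∎

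### A.4 Proof for Lemma 4

Put $w=(x-\mathbf 1)_+/g$ and $d=(-x-\mathbf 1)_+$. By evenness, $\partial_sB(w)=0$ whenever $w_s=0$. So $V$ is continuously differentiable, with
$$\nabla V(x)=-g\nabla B(w)-\frac d{\sqrt{1+\|d\|^2}}.$$
Both terms are coordinatewise nonpositive. The bounds on $\nabla V$ and on the initial gap follow from Lemma 3.

**(i)** Suppose that $x_n<2$ and $\|\nabla F(x)\|<\eta$. Then $\|\nabla V(x)\|<1/200$, so $\|\nabla B(w)\|<1/(100g)$ and $\|d\|<1/100$.

Lemma 3(ii) gives an index $t$ with $\sum_{s>t}(x_s-1)_+^2\le1/64$, and with $t=0$ or $x_t\ge2.4$. Necessarily $t<n$, and $x_{t+1}\in[-1.01,1.125]$. Hence $\partial_{t+1}\pi_t(x)=1$, and all other links vanish near $x$. Therefore $\partial_{t+1}F(x)\le-\eta$, a contradiction.

**(ii)** Let $b=1+g(2^K+80)$. If $x_s>b$, then $\partial_sF(x)=0$. If $x_s<-b$, then $\partial_sF(x)\le0$. So these coordinates contribute nonnegatively to $\langle\nabla F(x),x\rangle$. The others contribute at least $-b\sqrt n\,\|\nabla F(x)\|$. ∎

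### A.5 Proof for Lemma 5

**Large gradient.** We claim that
$$\langle u_n,\varpi(\mathbf x)\rangle<2\quad\Longrightarrow\quad\|\nabla\hat F(\mathbf x)\|\ge\eta/2. \tag{15}$$
For $\|\mathbf x\|\le r$, this follows from Lemma 4(i). For $\|\mathbf x\|\ge2r$, it follows from $\|\nabla\vartheta\|=83g$ and $\|\nabla F\|\le82g$.

In between, $\nabla\hat F=a+\beta\mathbf x/\|\mathbf x\|$ with $a=U\nabla F(U^\top\mathbf x)$ and $\beta\ge0$. Lemma 4(ii) gives
$$\|\nabla\hat F\|^2\ge\|a\|^2-\beta\|a\|+\beta^2\ge\tfrac34\|a\|^2,$$
which proves (15).

**A truncated run.** Call $\mathbf x$ *$t$-safe* if $|\langle u_s,\varpi(\mathbf x)\rangle|<1$ for all $s>t$. Let $\hat F_\xi^{[t]}$ be $\hat F_\xi$ with $u_s$ replaced by zero for $s>t$, and $\xi_s$ replaced by zero for $s\ge t$. Set $\xi_n=0$.

By the definitions of $V$ and the links, near a $t$-safe point $\hat F_\xi$ equals $\hat F_\xi^{[t]}$ if $\xi_t=0$. Otherwise it equals $\hat F_\xi^{[t+1]}$.

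Consider the following modified run, with the same budgets enforced. Each node has a counter, initially $0$. When a node with counter $t$ makes a call on sample $\xi$, its counter becomes $t'=t+\mathbf 1\{\xi_t\ne0\}$, and the call is answered using $\hat F_\xi^{[t']}$. In each round, every counter is replaced by the maximum over the node and its neighbors. We treat $\bar{\mathbf x}$ as a last query, made with the largest final counter.

Fix the algorithm's randomness and all samples. If a query is made with counter $t$, every answer in its causal past uses only $u_1,\dots,u_t$. So both this event and the query point are determined by $u_1,\dots,u_t$.

Given these vectors, each later $u_s$ is uniform on a sphere in a space of dimension at least $p-n$. The spherical cap bound and $\|\varpi\|\le3r$ show that the query fails to be $t$-safe with probability at most $2n\,e^{-(p-n)/(18r^2)}$.

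A union bound over at most $mS+1$ queries shows that all are safe with probability at least $0.95$. In that case the modified and true runs coincide. By (15), it remains to show that the largest final counter equals $n$ with probability at most $1/4$.

**(i)** All nodes have the same distribution, so we may simulate the network on one machine with one counter. While the counter equals $t$, the history has revealed nothing about the variables $\xi_t$ except that some of them are zero. So each call increases the counter with conditional probability at most $q$, even when it reuses a sample. Markov's inequality bounds the probability of reaching $n$ by $qS/n\le1/4$.

**(ii)** The counter value $t+1$ can be created only in $\mathcal A_{t\bmod2}$, by a node whose counter is $t$. For $t\ge1$, that value $t$ was created in the other set at least $D_*$ rounds earlier. So reaching $n$ takes at least $(n-1)D_*$ rounds. ∎

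### A.6 Proof for Theorem 1

Set
$$\bar\epsilon=\frac{4\epsilon}\eta,\qquad K=\log_2T,\qquad g=\min\Big\{\frac G{250\bar\epsilon},\sqrt K\Big\},\qquad J=\Big\lceil\frac{\sqrt K}g\Big\rceil.$$
By (3), $g\ge1$. Also $J\le1+C\Lambda$. For the sample bound, use Lemma 5(i) with $1/q=1+\sigma^2/(2\bar\epsilon^2)$. For the communication bound, use Lemma 5(ii) and put $q=1$.

In both cases $\mathbb E\xi_t^2\le16/q$. At any two points, at most two links have a nonzero gradient. Together with Lemma 4 and $r\ge g$, this shows that $\hat F_\xi$ is average smooth with constant $C_1J/\sqrt q$, for an absolute constant $C_1$. Define
$$f_i(\mathbf x;\xi)=\frac{\bar\epsilon^2}\lambda\hat F_\xi\Big(\frac{\lambda\mathbf x}{\bar\epsilon}\Big),\qquad\lambda=\frac{L\sqrt q}{C_1J},\qquad n=\Big\lfloor\frac{c_1T\sqrt q}{J2^J}\Big\rfloor,$$
with a small absolute constant $c_1$. We check Assumption 1.

- (a) The initial gap is at most $2^{J+3}n\bar\epsilon^2/\lambda\le\Delta$.
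- (b) This holds by the choice of $\lambda$.
- (c) The links have disjoint supports, so the variance is at most $\bar\epsilon^2(1/q-1)\le\sigma^2/2$.
- (d) Each mean gradient has norm at most $165g\bar\epsilon\le G/\sqrt2$, and the variance is at most $G^2/2$.

Next, $n\ge2$. If $J=1$, this follows from (3). If $J\ge2$, then $\sigma\le G<250\bar\epsilon\sqrt K$, so $T\sqrt q\ge cT/\sqrt K$. Since $J\le1+\sqrt K$ and $T$ is large, again $n\ge2$.

Condition (4) holds because $2^{J+1}n+1\le2c_1T+1\le T$. Finally, $r^2\le CT^3\log T$, so the assumed dimension suffices for Lemma 5.

Suppose that $S\le n/(4q)$ in the first instance, or $R<(n-1)D_*$ in the second. By Lemma 5,
$$\|\nabla f(\bar{\mathbf x})\|\ge\bar\epsilon\eta/2=2\epsilon$$
with probability at least $0.7$. The algorithm then fails for some fixed $U$. Since $n\ge cT\sqrt q\,e^{-C\Lambda}$, both bounds follow. ∎

### A.7 Proof for Theorem 2

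All nodes hold the same iterate, so the consensus error is zero. Each network-wide average takes at most $2D$ rounds on a breadth-first spanning tree. By Jensen's inequality, $f$ is $L$-smooth and $G$-Lipschitz.

**A block of SPIDER iterations.** Put $\epsilon_0=\epsilon/32$ and $\tau=\lceil1+\sigma/\epsilon\rceil$. A block has $n_0$ iterations, where $\tau$ divides $n_0$. Iteration $t$ moves a distance $\epsilon_0/L$ against a gradient estimate $\mathbf v_t$, and stays still if $\mathbf v_t=0$.

At the start of each epoch of $\tau$ iterations, $\mathbf v_t$ is an average of $\lceil1+2\sigma^2/(m\epsilon_0^2)\rceil$ fresh gradients per node. At the other iterations, $\mathbf v_t-\mathbf v_{t-1}$ is an average of $\lceil2\tau/m\rceil$ fresh differences $\nabla f_i(\mathbf x_t;\zeta)-\nabla f_i(\mathbf x_{t-1};\zeta)$ per node. A block costs $O((m+\sigma/\epsilon)n_0)$ calls and $O(Dn_0)$ rounds.

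Let $e_t=\|\mathbf v_t-\nabla f(\mathbf x_t)\|$. The error increments within an epoch are orthogonal. So, conditionally on the history before the epoch,
$$\mathbb Ee_t^2\le\frac{\epsilon_0^2}2+\tau\cdot\frac{\epsilon_0^2}{2\tau}=\epsilon_0^2.$$
Let $\bar e$ and $\bar\gamma$ be the block averages of $e_t$ and $\|\nabla f(\mathbf x_t)\|$. Then $\mathbb E\bar e\le\epsilon_0$. Chebyshev's inequality, applied to the conditionally centered epoch averages, gives
$$\Pr(\bar e>2\epsilon_0)\le\tau/n_0. \tag{16}$$
With $\ell=n_0\epsilon_0/L$, the block's displacement $d$ has norm at most $\ell$. Summing the smoothness inequality over the block gives
$$f(\mathbf x)-f(\mathbf x+d)\ge\ell\,(\bar\gamma-2\bar e-\epsilon_0/2). \tag{17}$$

**Bounded $\Lambda$.** If $\Lambda$ is at most a large absolute constant, run one block, with $n_0$ the least multiple of $\tau$ that is at least $1024T$. By (3), $n_0=O(T)$. Since $\ell\ge\Delta/\epsilon_0$, (17) gives $\mathbb E\bar\gamma\le3.5\epsilon_0$. A uniformly random iterate succeeds by Markov's inequality.

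**Large $\Lambda$.** Otherwise $T$ is as large as we wish, and $G/\epsilon\le\sqrt{\log_2T}$. Choose
$$n_0\in[T^{0.9},2T^{0.9}],\qquad h=\ell\epsilon_0,\qquad k=\Big\lfloor\frac{\log_2T}{20}\Big\rfloor,$$
so that $\kappa=32G/\epsilon$.

Step runs one block and estimates its decrease to accuracy $h$. If the estimate is at least $2h$, it returns $d$. Otherwise it halts and outputs a uniformly random iterate of the block. We run Algorithm 1, aborting if it would make more than
$$N^*=\frac{2\Delta}h\,e^{-\sqrt k/(32\kappa)}+2^k \tag{18}$$
calls to Step. Since $\Delta/h=1024T/n_0$, we have $N^*=O(T^{0.1})$.

To estimate $f(\mathbf x)-f(\mathbf x+d)$, we average $-\langle\nabla f_i(\mathbf x+sd;\zeta),d\rangle$ over $\lceil T^{0.2}\rceil$ independent pairs $(s,\zeta)$ per node, with $s$ uniform on $[0,1]$. This estimate is unbiased, with variance at most $G^2\|d\|^2T^{-0.2}$. So each estimate misses its prescribed accuracy with probability at most $64\kappa^2k^2T^{-0.2}$.

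There are at most $(k+1)N^*$ estimates, and $\kappa$, $k$ and $\tau$ are all $O(\log T)$. By (16) and a union bound, with probability at least $0.95$ all estimates are accurate and every block has $\bar e\le2\epsilon_0$.

On this event, (2) holds. By Lemma 1 and Assumption 1(a), the number of steps in completed top-level calls is at most the first term of (18). The unfinished call uses at most $2^k$ steps. So Step halts before any abort.

The halting block has decrease below $3h$, so (17) gives $\bar\gamma<7.5\epsilon_0<\epsilon/4$. Its random iterate satisfies (1) with probability at least $3/4$. The overall success probability is at least $0.7$.

The total number of iterations is
$$N^*n_0\le CTe^{-c\Lambda}+2T^{0.95}\le CTe^{-c\Lambda}.$$
The estimates add $O(mT^{0.3}\log T)$ calls and $O(DT^{0.1}\log T)$ rounds, which are of lower order. ∎

### A.8 Proof for Corollary 4

For the lower bound, apply Theorem 1 with $m=1$, $\sigma=0$, $G=\Delta=1$, $L=\epsilon/\delta$ and accuracy $2\epsilon$. On an $L$-smooth function, every $(\delta,\epsilon)$-Goldstein stationary point has gradient norm at most $\epsilon+L\delta=2\epsilon$. Here $T=1/(4\delta\epsilon)$, which gives the stated bound.

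For the upper bound, we use the following result of Davis et al. [16]. Given a $1$-Lipschitz function, a point $\mathbf x$ and $\gamma\in(0,1/2)$, a randomized routine makes $O(\epsilon^{-2}\log(1/\gamma))$ queries. With probability at least $1-\gamma$, it returns an element $v$ of the Goldstein $\delta$-subdifferential at $\mathbf x$ such that either $\|v\|\le\epsilon$ or
$$f(\mathbf x-\delta v/\|v\|)\le f(\mathbf x)-\delta\|v\|/4.$$

This is a Step routine with $\ell=\delta$ and $h=\delta\epsilon/4$. Take $\gamma=\delta^2$ and $k=\lfloor\frac12\log_2(1/\delta)\rfloor$, and use exact values in the tests. By Lemma 1, the number of steps is bounded as in (18) by
$$\delta^{-1}\exp\big(-\Omega(\sqrt{\log(1/\delta)})\big).$$
The total failure probability tends to zero. Each step and its associated tests cost $O(\log(1/\delta))$ queries, and this factor is absorbed in the exponential. ∎
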